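# Maximizing Stochastic Submodular Functions under Risk Aversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A risk-averse decision maker selects independent random variables, subject to a constraint, and receives a monotone submodular function of their values. Adaptivity is known to improve the mean of this reward by at most a constant factor. We determine how much it improves the lower tail. Under exponential utility, the adaptivity gap of the certainty equivalent over downward-closed constraints is exactly 2, at every level of risk aversion. Over matroids it tends to $e/(e-1)$ when each element is small relative to the risk tolerance. For value at risk at level $\delta$, the gap is $\Theta\big(\sqrt{\log(1/\delta)/\log\log(1/\delta)}\big)$ if the non-adaptive policy may fail with probability $c\delta$, for any fixed $c>1$. It is constant if that policy may fail with probability $\delta^{1-\epsilon}$, and infinite if it has no slack. For matroids we also give a non-adaptive policy that approximates the optimal adaptive certainty equivalent within $1/4-\epsilon$, in polynomial time independent of the risk aversion.

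## 1. Introduction

A function $f:\mathbb R_+^n\to\mathbb R_+$ is *submodular* if $f(x\vee y)+f(x\wedge y)\le f(x)+f(y)$, where $\vee$ and $\wedge$ act coordinatewise. It is *monotone* if it is non-decreasing in each coordinate. Such functions describe the area watched by sensors of varying range, the reach of a marketing campaign, and the return on overlapping projects. In each case an element's contribution is random and becomes known only after the element is chosen.

Asadpour and Nazerzadeh (2016) showed that little is lost by making all choices in advance. Under a matroid constraint, some fixed set earns a $1-1/e$ fraction of the expected value of the best adaptive policy. Bradac et al. (2019) showed that the fraction is $1/2$ under arbitrary downward-closed constraints. Both bounds are tight.

These theorems concern means. A sensor network, however, must usually meet a coverage target with prescribed reliability, and the investor who motivates the model of Asadpour and Nazerzadeh is risk averse. Adaptivity might be expected to matter most to such a decision maker, because an adaptive policy can notice bad luck and respond to it.

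One can try to absorb risk aversion into the objective, since $1-e^{-\lambda f}$ is again monotone and submodular. The resulting guarantee is very weak. A policy that earns nothing one time in three can be a $(1-1/e)$-approximation in expected utility to a policy that fails once in a billion trials. A useful comparison must be made in units of reward, and so must control very rare events.

### Setting

We keep the model of Asadpour and Nazerzadeh (2016), in which the elements are independent real random variables. We allow any downward-closed constraint and replace the mean by standard risk-averse criteria.

The first is the **certainty equivalent** under exponential utility with risk aversion $\lambda$, the usual criterion in risk-sensitive control (Howard and Matheson 1972). It moves from the mean to the worst case as $\lambda$ grows. The second is the **value at risk** (VaR), the largest reward attained with probability at least $1-\delta$. We also treat its conditional version (CVaR).

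### Contributions

We prove that the adaptivity gap of the certainty equivalent is exactly 2 for every $\lambda>0$. Thus risk aversion does not increase the worst-case value of adaptivity at all. For matroids the gap is at most $e/(e-1)+O(\beta)$, where $\beta$ is $\lambda$ times the largest certainty equivalent of one element. Letting $\lambda\to0$ recovers both risk-neutral bounds in this model.

For VaR and CVaR we determine the trade-off between reward and reliability. If the adaptive policy is held to failure probability $e^{-L}$ and the non-adaptive policy to $e^{s-L}$, the gap is

$$\Theta\Big(\min\Big\{L/s,\ \sqrt{L/\ln L}\Big\}\Big)$$

for all $s\le L/2$ bounded away from zero. For VaR with $s=0$ it is infinite.

Finally, we give a polynomial-time algorithm for matroids. It needs only a value oracle for $f$, even when the relevant events are exponentially rare.

**Table 1.** Summary of bounds. The $\Theta$ and $\Omega$ entries are for $\delta\to0$.

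| Criterion | Adaptivity gap | Polynomial-time ratio (matroids) |
|---|---|---|
| Mean (known) | $2$; $\frac e{e-1}$ for matroids | $1-1/e-\epsilon$ |
| Certainty equivalent, any $\lambda$ | $2$; $\frac e{e-1}+O(\beta)$ for matroids [Theorem 1] | $1/4-\epsilon$ [Theorem 3] |
| VaR, $\delta$ against $\delta^{1-\epsilon}$ | $\Theta(1/\epsilon)$ [Theorem 2] | $\Omega(\epsilon^3)$, given the target [Corollary 1] |
| VaR, $\delta$ against $c\delta$, $c>1$ | $\Theta\Big(\sqrt{\frac{\log(1/\delta)}{\log\log(1/\delta)}}\Big)$ [Theorem 2] | |
| VaR, $\delta$ against $\delta$ | $\infty$ [Proposition 1] | |

The proofs rest on one fact: the certainty equivalent is itself submodular. This holds because the outcomes of each element are totally ordered. The risk-neutral bounds do not need that order, but ours are false without it (Section 7.1).

### Related Work

Adaptivity gaps were introduced by Dean et al. (2008). The closest results to ours are those of Asadpour and Nazerzadeh (2016), Gupta et al. (2017), and Bradac et al. (2019). The last two compare a decision tree with a random root-to-leaf path whose outcomes are drawn afresh. We use this idea, but sample the path from a tilted distribution. For sums, comparisons of this kind belong to decoupling theory (de la Peña and Giné 1999).

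Maehara (2015) showed that the CVaR of a random submodular function is inapproximable when the randomness is unrestricted. Ohsaka and Yoshida (2017) and Wilder (2018) therefore optimize over portfolios of sets. We use independence to obtain a single set, and we compete with adaptive policies. Threshold probabilities for sums were studied by İlhan et al. (2011) and Li and Yuan (2013). Worst-case criteria in other adaptive submodular models appear in Guillory and Bilmes (2010) and Tang (2021).

Our submodularity lemma is a variant of the fact that marginals of log-supermodular measures are log-supermodular (Karlin and Rinott 1980). Our algorithm uses the perturb-and-MAP method (Papandreou and Yuille 2011, Hazan and Jaakkola 2012), which Shpakova and Bach (2016) applied to log-supermodular models.

#### Organization

Section 2 gives the model. Sections 3 and 4 determine the adaptivity gaps. Section 5 presents the algorithm, and Section 6 analyzes the myopic policy. Section 7 examines our assumptions, and Section 8 concludes.

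## 2. Model

Let $X_1,\dots,X_n$ be independent. Each $X_i$ has finite support $\Omega_i\subset\mathbb R_+$ and probability mass function $g_i$. None of our ratios depends on the support sizes.

Let $f$ be monotone and submodular with $f(0)=0$. Adding a positive constant to $f$ would only improve the ratios. The marginal value $f(u\mid y)=f(y\vee u)-f(y)$ is non-increasing in $y$. To see this for $y\le y'$, apply submodularity to $y\vee u$ and $y'$, whose meet is at least $y$. Consequently,

$$f(u\vee v\mid y)\le f(u\mid y)+f(v\mid y).\tag{1}$$

The feasible sets form a downward-closed family $\mathcal I$ containing every singleton. We write $\mathbf e_i$ for the $i$th unit vector and $X_S=\sum_{i\in S}X_i\mathbf e_i$.

**Definition 1 (Policy).** A policy picks distinct elements $i_1,i_2,\dots$ and observes $z_k=X_{i_k}$ after the $k$th pick. Each decision may depend on the earlier observations. We write $A_k=\{i_1,\dots,i_k\}$. The final set $A$ must lie in $\mathcal I$, and the reward is $f(Z)$, where $Z=X_A$. The policy is *non-adaptive* if $A$ is a fixed set.

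**Definition 2 (Risk Criteria).** For a finitely supported reward $Y$, and for $\lambda>0$ and $0<\delta<1$, let

$$\mathrm{CE}_\lambda(Y)=-\tfrac1\lambda\ln\mathbf E\,e^{-\lambda Y},\qquad \mathrm{VaR}_\delta(Y)=\min\{t:\Pr[Y\le t]>\delta\},$$

and $\mathrm{CVaR}_\delta(Y)=\frac1\delta\int_0^\delta\mathrm{VaR}_u(Y)\,du$.

**Definition 3 (Adaptivity Gap).** The adaptivity gap of a criterion is the least $K$ such that, in every instance, the value of the best policy is at most $K$ times that of the best non-adaptive policy.

We consider only deterministic policies. This loses nothing, since our bounds concern $\mathbf E\,e^{-\lambda Y}$ and $\Pr[Y\le t]$, which are linear under mixing. For a policy $\pi$, put $\Lambda_\lambda(\pi)=-\ln\mathbf E\,e^{-\lambda f(Z)}$.

We often run a policy on artificial outcomes. Suppose $z_k$ is drawn from a distribution $q_k$ with support $\Omega_{i_k}$, which may depend on the history. If $Q$ is the resulting law, every function $\varphi$ of the run satisfies

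$$\mathbf E\,\varphi=\mathbf E_Q[\varphi\,\mathcal L],\qquad\text{where }\ \mathcal L=\prod_k\frac{g_{i_k}(z_k)}{q_k(z_k)}.\tag{2}$$

## 3. The Adaptivity Gap of the Certainty Equivalent

**Theorem 1 (Certainty Equivalent).** *Fix $\lambda>0$.*

*(a) The adaptivity gap of $\mathrm{CE}_\lambda$ is equal to 2.*

*(b) Let $\mathcal I$ be a matroid. Put $\beta=\lambda\max_i\mathrm{CE}_\lambda(f(X_i\mathbf e_i))$ and $\gamma=(1-e^{-\beta})/\beta$, with $\gamma=1$ if $\beta=0$. Some independent set attains a $1-e^{-\gamma}$ fraction of the optimal adaptive certainty equivalent.*

Since $\gamma\ge1-\beta/2$, the fraction in (b) is $1-1/e-O(\beta)$. The total reward may be arbitrarily large compared with $1/\lambda$. Moreover $\beta\le\max_i\ln(1/\Pr[X_i=0])$, so $\beta$ is small for all $f$ and $\lambda$ when each element is rarely nonzero.

### 3.1. Tight Examples

Bradac et al. (2019, Theorem 1.1) give finite Bernoulli instances with monotone submodular objectives whose risk-neutral gap approaches 2. Their constraints are families of sequences. Taking all subsets of those sequences gives a downward-closed family with the same non-adaptive optimum and no smaller adaptive optimum.

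For every policy, $\mathrm{CE}_\lambda(\epsilon f(Z))/\epsilon\to\mathbf Ef(Z)$ as $\epsilon\to0$. Scaling these instances therefore proves the lower bound in (a). Scaling the coverage example of Asadpour and Nazerzadeh (2016, Section 3.1) shows that the limit $1-1/e$ in (b) is also tight.

### 3.2. The Value of Non-Adaptive Policies

A *draw* is a random vector $W\mathbf e_i$, where $W\ge0$ has finite support and may be constant. For a finite family $T$ of independent draws, define

$$\Lambda_\lambda(T)=-\ln\mathbf E\exp\big(-\lambda f(\textstyle\bigvee T)\big).$$

Several draws may share a coordinate. We identify a set $S$ with the family $\{X_i\mathbf e_i:i\in S\}$, so that $\Lambda_\lambda(S)=\lambda\,\mathrm{CE}_\lambda(f(X_S))$. We omit $\lambda$ when it is fixed.

We need the FKG inequality (Fortuin et al. 1971). If a probability measure $\nu$ on a finite distributive lattice satisfies $\nu(x\vee y)\nu(x\wedge y)\ge\nu(x)\nu(y)$, then any two non-decreasing functions have non-negative covariance under $\nu$.

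**Lemma 1 (Properties of $\Lambda$).** *On any finite family of independent draws, $\Lambda$ is a monotone submodular set function with $\Lambda(\emptyset)=0$.*

*Proof.* Only submodularity needs proof. The vector $Y=\bigvee T$ has independent coordinates, so its support is a product of chains and its law satisfies the FKG condition with equality. As $f$ is submodular, the measure $\nu(y)\propto\Pr[Y=y]e^{-\lambda f(y)}$ satisfies the condition too.

For a further draw $U$, the function $\phi_U(y)=\mathbf E\,e^{-\lambda f(U\mid y)}$ is non-decreasing, and $\mathbf E_\nu\phi_U=e^{\Lambda(T)-\Lambda(T+U)}$. For two further draws $U$ and $V$, inequality (1) and FKG give

$$e^{\Lambda(T)-\Lambda(T+U+V)}\ge\mathbf E_\nu[\phi_U\phi_V]\ge\mathbf E_\nu\phi_U\cdot\mathbf E_\nu\phi_V .$$

Taking logarithms yields $\Lambda(T+U+V)+\Lambda(T)\le\Lambda(T+U)+\Lambda(T+V)$. ∎

We use two kinds of marginal values:

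$$m_T(i,z)=\Lambda(T+z\mathbf e_i)-\Lambda(T),\qquad w_T(i)=-\ln\sum_z g_i(z)e^{-m_T(i,z)}.$$

Conditioning on the new draw shows that $w_T(i)$ is the marginal value of a fresh independent copy of $X_i\mathbf e_i$. In particular, $w_S(i)=\Lambda(S+i)-\Lambda(S)$ for $i\notin S$. By Lemma 1, both marginals are non-negative and non-increasing in $T$. Hence $m_T(i,z)\le\lambda f(z\mathbf e_i)$.

The *tilted distribution* of element $i$ is $g_i^T(z)=g_i(z)e^{w_T(i)-m_T(i,z)}$. Its relative entropy with respect to $g_i$ is non-negative, which means that

$$\sum_z g_i^T(z)\,m_T(i,z)\le w_T(i).\tag{3}$$

### 3.3. Bounds on Adaptive Policies

In what follows, $\Lambda(A)$ is the deterministic set function evaluated at the random set $A$. It measures the value of picking $A$ again with fresh outcomes.

**Lemma 2 (A Bound along Every Path).** *For any distinct elements $i_1,\dots,i_r$ and any outcomes $z_1,\dots,z_r$,*

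$$\lambda f\Big(\bigvee_k z_k\mathbf e_{i_k}\Big)\le\Lambda(A_r)+\sum_k m_{A_{k-1}}(i_k,z_k),\qquad \sum_k w_{A_{k-1}}(i_k)=\Lambda(A_r).$$

*Proof.* The left side of the inequality is $\Lambda$ of the constant draws $z_k\mathbf e_{i_k}$. For any family $T$, Lemma 1 therefore gives

$$\lambda f\Big(\bigvee_k z_k\mathbf e_{i_k}\Big)\le\Lambda(T)+\sum_k m_T(i_k,z_k).\tag{4}$$

Take $T=A_r$ and use $m_{A_r}\le m_{A_{k-1}}$. The second sum telescopes. ∎

**Lemma 3 (A Linear Upper Bound).** *For every policy $\pi$ and every family $T$ of independent draws,*

$$\Lambda(\pi)\le\Lambda(T)+\max_{O\in\mathcal I}\sum_{i\in O}w_T(i).$$

*Proof.* Take $q_k=g_{i_k}^T$. By (4), every run satisfies $e^{-\lambda f(Z)}\mathcal L\ge\exp\big(-\Lambda(T)-\sum_{i\in A}w_T(i)\big)$. Now apply (2). ∎

### 3.4. Proof of Theorem 1

(a) Take $q_k=g_{i_k}^{A_{k-1}}$. Then

$$\mathcal L=\exp\Big(\sum_k m_{A_{k-1}}(i_k,z_k)-\Lambda(A)\Big).\tag{5}$$

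By Lemma 2, $e^{-\lambda f(Z)}\mathcal L\ge e^{-2\Lambda(A)}$ on every run. Hence (2) gives $\Lambda(\pi)\le2\max_{S\in\mathcal I}\Lambda(S)$.

(b) We combine Lemma 3 with the Poisson draws used by Asadpour and Nazerzadeh. For $y\in\mathbb R_+^n$, let $Y_i$ be the maximum of a Poisson$(y_i)$ number of copies of $X_i$, or 0 if there are none, independently for each $i$. Let $T_y=\{Y_i\mathbf e_i\}_{i\le n}$ and $\Psi(y)=\Lambda(T_y)$.

The function $\Psi$ is smooth. Differentiating in a Poisson mean measures the effect of one extra copy, so

$$\partial_i\Psi(y)=1-e^{-w_{T_y}(i)}\ge\gamma\,w_{T_y}(i),$$

where the inequality uses $0\le w_{T_y}(i)\le\beta$.

Let $P$ be the matroid polytope. The function $v(t)=\max_{y\in tP}\Psi(y)$ is Lipschitz on $[0,1]$. If $y\in tP$ and $O\in\mathcal I$, then $y+\epsilon\mathbf 1_O\in(t+\epsilon)P$. Applying Lemma 3 at a maximizer gives $v'(t)\ge\gamma(\Lambda(\pi)-v(t))$ almost everywhere. Since $v(0)=0$, some $y\in P$ has $\Psi(y)\ge(1-e^{-\gamma})\Lambda(\pi)$.

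Let $R$ contain each $i$ independently with probability $y_i$. For $x\ge0$ we have $\Pr[Y_i>x]\le y_i\Pr[X_i>x]$. Thus $X_R$ stochastically dominates $Y$, and $\mathbf E\,e^{-\Lambda(R)}\le e^{-\Psi(y)}$.

For any monotone submodular $F$, pipage rounding yields an independent set $S$ with $F(S)\ge\mathbf EF(R)$ (Calinescu et al. 2011). The function $F=1-e^{-\Lambda}$ is monotone and submodular by Lemma 1, so we obtain $\Lambda(S)\ge\Psi(y)$. ∎

## 4. The Adaptivity Gap of Value at Risk

Write $\delta=e^{-L}$. Let $\Gamma(L,s)$ be the least $K$ such that every instance satisfies

$$\max_\pi\mathrm{VaR}_{\delta}(f(Z))\le K\max_{S\in\mathcal I}\mathrm{VaR}_{e^s\delta}(f(X_S)).$$

**Theorem 2 (Value at Risk).** *Fix $0<\eta\le1$. For all $L\ge2$ and $\eta\le s\le L/2$,*

$$\Gamma(L,s)=\Theta\Big(\min\Big\{L/s,\ \sqrt{L/\ln L}\Big\}\Big),$$

*with constants depending only on $\eta$. The same holds with CVaR in place of VaR. The lower bounds hold for coverage functions under a cardinality constraint.*

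### 4.1. A Tight Example: Covering with Fair Coins

There are $\ell$ targets and $N$ elements for each target. Each element covers its target with probability $1/2$. At most $N$ elements may be picked, and the reward is the number of covered targets.

**Lemma 4.** *Let $\ell=\big\lfloor\frac14\min\{L/s,\sqrt{L/\ln L}\}\big\rfloor$ and suppose $\ell\ge2$. For a suitable $N$, some policy covers all targets with probability at least $1-\delta/2$, whereas every feasible set has $\Pr[f(X_S)\le1]>e^s\delta$.*

The calculation is in the appendix. It gives a gap of at least $\ell$ for VaR and $\ell/2$ for CVaR. When $\ell<2$, the trivial lower bound of 1 suffices.

### 4.2. Bounds on the Lower Tail

**Lemma 5 (Lower-Tail Comparison).** *Suppose that $f(X_i\mathbf e_i)\le1$ always holds for every $i$. Suppose also that $p(S):=\Pr[f(X_S)\le1]\ge e^{-L}$ for all $S\in\mathcal I$. In the parameter range of Theorem 2, every policy satisfies*

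$$\mathbf E\left[\frac{\mathbf 1\{f(Z)\le K\}}{p(A)}\right]\ge e^{-s}\tag{6}$$

*both for $K=20L/(\eta s)$ and for $K=C_\eta\sqrt{L/\ln L}$, where $C_\eta$ depends only on $\eta$.*

Tilting with parameter $\lambda$ holds the reward to $O(L/\lambda)$ and costs a factor $e^\lambda$ in probability. This gives the first bound. For the second, we also let through about $K$ randomly chosen outcomes that the tilt would suppress. The freedom in choosing them recovers a factor of roughly $(L/K)^K$. The two effects balance when $K\ln(L/K)\approx L/K$. Since the policy may stop at any time, we raise the tilt in phases, each paid for by its predecessor.

*Proof.* For every $\lambda>0$ and $S\in\mathcal I$,

$$e^{-\Lambda_\lambda(S)}\ge e^{-\lambda}p(S),\qquad\text{and hence}\qquad\Lambda_\lambda(S)\le L+\lambda.\tag{7}$$

**First bound.** Take $\lambda=s/2$ and $q_k=g_{i_k}^{A_{k-1}}$. By (5) and (7), $\mathcal L\ge e^{-s/2}p(A)$. Lemma 2 and (3) give

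$$\mathbf E_Qf(Z)\le2\,\mathbf E_Q\Lambda(A)/\lambda\le4L/s+2\le5L/s .$$

For $K=20L/(\eta s)$, Markov's inequality gives $Q[f(Z)\le K]\ge1-\eta/4\ge e^{-s/2}$. Now (6) follows from (2).

**Second bound.** Put $C=9\ln(9/\eta)$, so that $C>19$. For $j\ge1$, put

$$\rho_j=2^{-j},\qquad\lambda_j=\eta\,2^{j-2},\qquad R_j=C\,2^j/j .$$

Suppose the policy picks $i$ during phase $j$. Let $B$ be the set of elements picked earlier in this phase. Using parameter $\lambda_j$, define

$$h(z)=e^{-m_B(i,z)},\qquad w=w_B(i),\qquad r=\rho_jw.$$

Both $m_B(i,z)$ and $w$ are at most $\lambda_j$, so $r\le\eta/4$. Draw the outcome from the mixture

$$q(z)=(1-r)\,g_i^B(z)+r\,\frac{g_i(z)(1-h(z))}{1-e^{-w}},$$

with $q=g_i$ if $w=0$. The phase is *completed*, and the next begins, as soon as its values of $r$ sum to at least $R_j$. If $B_j$ is the set picked in phase $j$, this sum equals $\rho_j\Lambda_{\lambda_j}(B_j)$, and it never exceeds $R_j+1$.

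*One step.* Write $q=g_i\,\tilde h\,e^w$ and $\theta_j=1/(j\ln2)$. We claim that

$$\tilde h\le1\qquad\text{and}\qquad\mathbf E_q\big[\tilde h^{\theta_j}\big]\le e^{-r/4}.\tag{8}$$

This is clear if $w=0$. Otherwise let $a=w/(e^w-1)\le1$ and $u=h+\rho_j(1-h)\le1$. Then $\tilde h=(1-r)h+a\rho_j(1-h)$, so $\frac34au\le\tilde h\le u$.

The function $\psi(x)=x(1-x^{\theta_j})$ is concave and $\psi(1)=0$. Hence $\psi(u)\ge(1-h)\psi(\rho_j)=(1-h)\rho_j(1-1/e)$. Since $\sum_zg_i(z)(1-h(z))=1-e^{-w}$,

$$\mathbf E_q\big[1-\tilde h^{\theta_j}\big]\ge\tfrac34ae^w\sum_zg_i(z)\psi(u(z))\ge\tfrac34(1-1/e)\rho_jw\ge r/4 .$$

This proves (8).

*The likelihood ratio.* By (8), the running product of $\tilde h^{\theta_j}e^{r/4}$ within phase $j$ is a non-negative supermartingale under $Q$. Call phase $j$ *bad* if it is completed with $\prod\tilde h^{\theta_j}>e^{-R_j/8}$. The supermartingale then exceeds $e^{R_j/8}$. Since $2^j/j\ge8j/9$, this has probability at most $e^{-R_j/8}\le(\eta/9)^j$. Thus no phase is bad with probability at least $1-\eta/8$.

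A completed phase that is not bad satisfies

$$-\sum\ln\tilde h\ge\frac{R_j}{8\theta_j}=\frac{C\,2^j\ln2}{8}\ge\lambda_{j+1}.$$

Let $J$ be the first phase that is not completed, which may be empty. If no phase is bad, (7) and $\tilde h\le1$ give

$$\mathcal L\ge\prod_{j\le J}e^{-\lambda_j}p(B_j)\prod_{j<J}e^{\lambda_{j+1}}=e^{-\eta/2}\prod_{j\le J}p(B_j)\ge e^{-\eta/2}p(A).$$

The last step holds because $f$ is monotone and disjoint sets have independent outcomes.

*The reward.* By (3), each step of phase $j$ satisfies $\mathbf E_q\,m_B(i,z)\le w+r\lambda_j\le\frac54w$. Let $Z^{(j)}$ be the restriction of $Z$ to $B_j$. Applying Lemma 2 within the phase gives

$$\mathbf E_Qf(Z^{(j)})\le\frac94\cdot\frac{R_j+1}{\rho_j\lambda_j}=\frac{9(R_j+1)}{\eta}.$$

By (7), phase $j$ can be completed only if $C4^j/j\le L+\lambda_j$, which implies $4^j/j\le L$. So $J\le J^*$, where $J^*$ is the least $j$ with $4^j/j>L$. We have $J^*>\log_4L$ and $4^{J^*}/J^*\le4L$. Therefore

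$$\sum_{j\le J^*}2^j/j=O(2^{J^*}/J^*)=O\big(\sqrt{L/\ln L}\big).$$

By (1), $\mathbf E_Qf(Z)=O\big(C\eta^{-1}\sqrt{L/\ln L}\big)$. Choose $C_\eta$ so that Markov's inequality gives $Q[f(Z)>K]\le\eta/8$. By (2), the left side of (6) is then at least $(1-\eta/4)e^{-\eta/2}\ge e^{-\eta}\ge e^{-s}$. ∎

### 4.3. Proof of Theorem 2

It remains to prove the upper bounds. Let $t=\max_{S\in\mathcal I}\mathrm{VaR}_{e^s\delta}(f(X_S))$. Then $\Pr[f(X_S)\le t]>e^s\delta$ for every feasible $S$.

Call an outcome $z$ of element $i$ *small* if $f(z\mathbf e_i)\le t$. Let $b_i$ be the probability of a small outcome, which is positive because $\{i\}\in\mathcal I$. Condition each variable on being small, and let $\tilde{\mathbf E}$ denote expectation in this new product distribution. Let $p(S)$ be the probability there that $f(X_S)\le t$. By monotonicity,

$$p(S)\prod_{i\in S}b_i=\Pr[f(X_S)\le t]>e^s\delta .$$

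In particular $p(S)\ge e^{-L}$.

Let $K$ be the smaller of the two values in Lemma 5. If $t>0$, that lemma applied to $f/t$ gives $\tilde{\mathbf E}[\mathbf 1\{f(Z)\le Kt\}/p(A)]\ge e^{-s}$. If $t=0$, this expectation equals 1 by (1). Summing over the runs whose outcomes are all small, we get

$$\Pr[f(Z)\le Kt]\ge\tilde{\mathbf E}\Big[\mathbf 1\{f(Z)\le Kt\}\prod_{i\in A}b_i\Big]>e^s\delta\cdot e^{-s}=\delta .$$

Hence $\mathrm{VaR}_\delta(f(Z))\le Kt$.

For CVaR, apply this result with $s/2$ and $\eta/2$. Then use $\mathrm{CVaR}_\delta\le\mathrm{VaR}_\delta$ and $\mathrm{CVaR}_{e^s\delta}\ge(1-e^{-s/2})\mathrm{VaR}_{e^{s/2}\delta}$. ∎

## 5. A Polynomial-Time Non-Adaptive Policy

Evaluating $\Lambda$ is itself an obstacle, since direct sampling may need about $e^{\Lambda}$ trials. Moreover, take fair coins on one side of a bipartite graph with $N$ vertices, let $f$ count the neighbors of the successes, and set $\lambda=\ln2$. Then $2^Ne^{-\Lambda}$ is the number of independent sets. Approximating this number is the problem #BIS of Dyer et al. (2004). Our algorithm avoids evaluating $\Lambda$.

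We assume explicit distributions, a value oracle for $f$, and an independence oracle. We count operations on real numbers, including logarithms, exponentials, and uniform sampling.

**Theorem 3 (Polynomial-Time Policy).** *Let $\mathcal I$ be a matroid, $\lambda>0$, and $\epsilon,\zeta\in(0,1)$. In time polynomial in $\sum_i|\Omega_i|$, $1/\epsilon$, and $\log(1/\zeta)$, one can find $S\in\mathcal I$ such that, with probability at least $1-\zeta$,*

$$\Lambda_\mu(\pi)\le(1+\epsilon)\big(1+\sqrt{\mu/\lambda}\big)^2\Lambda_\lambda(S)$$

*for every policy $\pi$ and every $0<\mu\le\lambda$. In particular, $S$ attains a $1/(4+4\epsilon)$ fraction of the optimal adaptive $\mathrm{CE}_\lambda$.*

**Corollary 1 (Failure Exponent).** *Given $\tau>0$ and $\delta$ such that some policy has $\Pr[f(Z)<\tau]\le\delta$, the same algorithm finds, with probability at least $1-\zeta$, a set with $\Pr[f(X_S)\le\epsilon^3\tau]\le2\delta^{1-4\epsilon}$.*

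*Proof.* Take $\mu=L/\tau$ and $\lambda=\mu/\epsilon^2$. Then $\mathbf E\,e^{-\mu f(Z)}\le2\delta$, so $\Lambda_\lambda(S)\ge(L-\ln2)/(1+\epsilon)^3\ge(1-3\epsilon)L-\ln2$. Apply Markov's inequality to $e^{-\lambda f(X_S)}$. ∎

**Idea of the algorithm.** We replace chance by an adversary who chooses the outcomes and pays random prices for them. The adversary's problem is a submodular minimization, and we run the greedy algorithm on its expected value.

A *random price* for element $i$ is the function

$$c_i(z)=\ln\frac{E_z}{g_i(z)}-\min_{z'\in\Omega_i}\ln\frac{E_{z'}}{g_i(z')}\ge0,$$

where the $E_z$ are independent standard exponential variables. Fix $d:\Omega_i\to\mathbb R$. The variables $E_ze^{d(z)}/g_i(z)$ are independent exponentials with rates $g_i(z)e^{-d(z)}$. Hence the minimizer of $d+c_i$ has law proportional to $g_ie^{-d}$, and

$$\mathbf E\min_z\,[d(z)+c_i(z)]=-\ln\sum_zg_i(z)e^{-d(z)}.\tag{9}$$

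Let $T$ be a family of priced elements $u=(i_u,c_u)$, in which an element may occur more than once. Define

$$\Phi_\lambda(T)=\min_{x\in\prod_{u\in T}\Omega_{i_u}}\Big\{\lambda f\Big(\bigvee_{u\in T}x_u\mathbf e_{i_u}\Big)+\sum_{u\in T}c_u(x_u)\Big\}.$$

Write $(S,c)$ for a set $S$ with independent random prices $c$, and put $H(S)=\mathbf E\,\Phi_\lambda(S,c)$. The minimizer is almost surely unique, because the difference between the objective values at two distinct points has a continuous distribution.

**Lemma 6 (Properties of $\Phi$).**

*(a) The objective above is submodular in $x$, and $\Phi_\lambda$ is monotone and submodular in $T$.*

*(b) If $T\subseteq T'$ have unique minimizers $x$ and $x'$, then $x_u\le x'_u$ for all $u\in T$.*

*(c) $H(S)\le\Lambda_\lambda(S)$.*

Parts (a) and (b) follow the arguments of Topkis (1978), and (c) is the bound of Hazan and Jaakkola (2012). The appendix includes proofs.

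Let $d_{T,i}(z)$ be the increase in the minimum defining $\Phi_\lambda(T)$ when $z\mathbf e_i$ is joined to the argument of $f$. It can be computed in polynomial time by submodular minimization over a product of chains (Schrijver 2000). By (1) and monotonicity, $0\le d_{T,i}(z)\le\lambda f(z\mathbf e_i)$. Also,

$$\Phi_\lambda(T+(i,c_i))-\Phi_\lambda(T)=\min_z\,[d_{T,i}(z)+c_i(z)].$$

By (9), the mean of this increment over $c_i$ is

$$D_T(i)=-\ln\sum_zg_i(z)e^{-d_{T,i}(z)}\in[0,\beta],\qquad\text{where }\beta=\max_i\Lambda_\lambda(\{i\}).\tag{10}$$

> **Figure 1. The Random-Price Greedy Algorithm**
>
> i. Set $S=\emptyset$ and $M=\lceil2n^2\epsilon^{-2}\ln(2n^2/\zeta)\rceil$.
>
> ii. Call $i\notin S$ a *candidate* if $S+i\in\mathcal I$. If there is none, return $S$.
>
> iii. For each candidate $i$, average $D_{(S,c)}(i)$ over $M$ fresh samples of $c$.
>
> iv. Add a candidate with the largest average to $S$, and go to (ii).

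The analysis uses two more lemmas. The first is the counting argument of Fisher et al. (1978), which we reprove in the appendix.

**Lemma 7.** *Let $\mathcal I$ be the intersection of $\kappa$ matroids. Build a maximal feasible set by adding one candidate at each step. Every $O\in\mathcal I$ can be partitioned into sets $O_k$ of size at most $\kappa$, where $O_k$ consists of candidates at step $k$.*

The second turns the risk-averse benchmark into a risk-neutral one.

**Lemma 8 (Adaptive Policies under Random Prices).** *Fix a policy $\pi$, numbers $\mu,\sigma>0$, and independent random prices $c'$. There is a random set $A\in\mathcal I$ such that each event $\{i\in A\}$ is determined by $(c'_j)_{j\ne i}$, and*

$$\Lambda_\mu(\pi)\le(1+\mu/\sigma)\,\mathbf E\,\Phi_\sigma(A,c').$$

*Proof.* Run $\pi$ on artificial outcomes. When it picks $i_k$, reveal $c'_{i_k}$ and compute the minimizer for $\Phi_\sigma(A_k,c')$. Report coordinate $i_k$ of this minimizer as $z_k$. Each element is picked before its price is revealed, which gives the first assertion.

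Let $Q$ be the law of the reported run and $P$ the law of a true run. By Lemma 6(b), $Z$ is at most the final minimizer. Prices are non-negative, so

$$\sigma f(Z)\le\Phi_\sigma(A,c').$$

Given the earlier prices, $z_k$ has a law $q_k\propto g_{i_k}e^{-d}$, where $d=d_{(A_{k-1},c'),i_k}\ge0$ is computed with parameter $\sigma$. Its relative entropy therefore satisfies

$$\mathrm{KL}(q_k\,\|\,g_{i_k})\le-\ln\sum_zg_{i_k}(z)e^{-d(z)}.$$

By (9), the right side is the conditional expected increment of $\Phi_\sigma$ at step $k$. The earlier outcomes are functions of the earlier prices. The chain rule and convexity of relative entropy thus give $\mathrm{KL}(Q\|P)\le\mathbf E\,\Phi_\sigma(A,c')$.

Finally, Jensen's inequality applied to (2) gives $\Lambda_\mu(\pi)\le\mu\,\mathbf E_Qf(Z)+\mathrm{KL}(Q\|P)$. ∎

*Proof of Theorem 3.* By (10) and Hoeffding's inequality, with probability at least $1-\zeta$ every average in step (iii) is within $\epsilon\beta/(2n)$ of $H(S+i)-H(S)$. Assume this and fix the output $S$. The averages at the first step are exact, so $H(S)\ge\beta$.

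Let $c$ and $c'$ be independent random prices, and let

$$v_i=\mathbf E\big[\Phi_\lambda((S,c)+(i,c'_i))-\Phi_\lambda(S,c)\big].$$

Suppose $i$ was a candidate at step $k$. By Lemma 6(a), $v_i$ is at most its marginal $H$-value at that step. This is at most the actual gain in $H$ at step $k$ plus $\epsilon\beta/n$. Lemma 7 now gives $\sum_{i\in O}v_i\le(1+\epsilon)H(S)$ for all $O\in\mathcal I$.

Take $\sigma=\sqrt{\mu\lambda}\le\lambda$ and the set $A$ from Lemma 8. The event $\{i\in A\}$ is independent of $(c,c'_i)$, so submodularity gives

$$\mathbf E\,\Phi_\lambda\big((S,c)\cup(A,c')\big)\le H(S)+\mathbf E\sum_{i\in A}v_i\le(2+\epsilon)H(S).$$

On the other hand, $\lambda f(x\vee x')\ge(\lambda-\sigma)f(x)+\sigma f(x')$ and prices are non-negative. Hence

$$\Phi_\lambda\big((S,c)\cup(A,c')\big)\ge(1-\sigma/\lambda)\,\Phi_\lambda(S,c)+\Phi_\sigma(A,c').$$

Together these give $\mathbf E\,\Phi_\sigma(A,c')\le(1+\epsilon+\sigma/\lambda)H(S)$. Since $\mu/\sigma=\sigma/\lambda=\sqrt{\mu/\lambda}$, Lemmas 8 and 6(c) complete the proof. ∎

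## 6. Approximation Ratio of the Myopic Policy

When $\Lambda$ can be evaluated, a simpler policy does better. The *non-adaptive myopic policy* repeatedly adds the candidate that increases the certainty equivalent the most.

**Theorem 4 (Myopic Policy).** *Over the intersection of $\kappa$ matroids, the non-adaptive myopic policy attains a $1/(\kappa+1)$ fraction of the optimal adaptive $\mathrm{CE}_\lambda$, for every $\lambda>0$.*

*Proof.* Let $S_k$ be the set after step $k$ and $S$ the final set. A candidate $i$ at step $k$ satisfies $w_S(i)\le w_{S_{k-1}}(i)\le\Lambda(S_k)-\Lambda(S_{k-1})$. By Lemma 7, $\sum_{i\in O}w_S(i)\le\kappa\Lambda(S)$ for all $O\in\mathcal I$. Apply Lemma 3 with $T=S$. ∎

This ratio is tight even for deterministic elements (Fisher et al. 1978). Asadpour and Nazerzadeh (2016) obtained it for the mean, using an adaptive policy. For the mean, with one action chosen from each of several groups, the non-adaptive ratio $1/2$ is due to Udwani (2024).

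## 7. Discussions

### 7.1. Large Adaptivity Gap without Ordered Outcomes

Bradac et al. (2019) allow each outcome to be an arbitrary item in the ground set of a monotone submodular set function. The risk-neutral gap is still 2 in that model, but the risk-averse gaps are unbounded.

Take $2k$ colors and one element for each set of $k$ colors. An element's outcome is a uniformly random color from its set. A policy picks $k$ elements and earns the number of distinct colors seen. By always choosing a set of unseen colors, an adaptive policy earns $k$ with certainty.

In any family of such sets, some color lies in at least half of them. Hence any $k$ fixed sets are hit by at most $1+\log_2k$ colors. With probability at least $k^{-k}$, a non-adaptive policy sees only those colors. Its certainty equivalent is therefore $O(\log k)$ when $\lambda\ge k$, and so is its VaR at any level below $k^{-k}$.

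### 7.2. Large Adaptivity Gap without Slack

Theorem 2 permits any fixed positive slack. Some slack is necessary.

**Proposition 1.** *For every $0<\delta<1$, the adaptivity gap of $\mathrm{VaR}_\delta$ is infinite, even for a sum of two-valued variables under a partition matroid.*

The proof is in the appendix. The adaptive policy follows a sequence of long shots and abandons it at the first failure. This lowers its failure probability very slightly, which is enough to move the quantile by an arbitrary factor.

## 8. Concluding Remarks

With independent real outcomes, the case for non-adaptive policies extends from the mean to the lower tail. They lose at most a factor of 2 in certainty equivalent at every level of risk aversion. At the cost of a constant factor in the target, they also attain nearly the optimal failure exponent.

Some constants remain open. For matroids with large individual stakes, we have shown only that the gap of the certainty equivalent lies between $e/(e-1)$ and 2. Our polynomial-time ratio $1/4-\epsilon$ is below the hardness threshold $1-1/e$ (Feige 1998). We also do not know how to find efficiently a set attaining the square-root bound of Theorem 2.

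## Appendix A. Proofs

### A.1. Appendix to Section 4

*Proof of Lemma 4.* Since $\ell\ge2$, we have $L/\ln L\ge64$. Take $N=\lceil L(1+\frac1{2\ell})/\ln2\rceil$, so that $N+1\le2L$.

Consider the policy that always picks an element of an uncovered target. It fails only if $N$ fair coins give fewer than $\ell$ successes. This has probability at most $2^{-N}(N+1)^{\ell-1}$. Since $\ell\ln(N+1)\le2\ell\ln L\le L/(2\ell)$, the probability is at most $e^{-L}/2$.

In a fixed feasible set, at most $N(1-1/\ell)$ elements belong to targets other than the most frequent one. If all of them fail, the reward is at most 1. Thus

$$-\ln\Pr[f(X_S)\le1]\le N(1-1/\ell)\ln2\le L-\frac{L}{2\ell}+1<L-s,$$

because $L/(4\ell)\ge s$ and $L/(4\ell)>1$. ∎

### A.2. Appendix to Section 5

*Proof of Lemma 6.* Let $J_T$ be the objective defining $\Phi_\lambda(T)$. Let $x$ and $x'$ be admissible for $T$ and $T'$, and extend both by zeros. The map $x\mapsto\bigvee_ux_u\mathbf e_{i_u}$ preserves joins, and sends $x\wedge x'$ to a vector no larger than the meet of the two images. The price terms are separable. Monotonicity and submodularity of $f$ therefore give

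$$J_{T\cup T'}(x\vee x')+J_{T\cap T'}(x\wedge x')\le J_T(x)+J_{T'}(x').$$

This proves both submodularity claims. Deleting an element increases neither term of $J_T$, so $\Phi_\lambda$ is monotone.

If $T\subseteq T'$ and $x,x'$ are minimizers, the same inequality shows that $x\vee x'$ minimizes $J_{T'}$. Uniqueness gives (b).

For (c), we show by induction on $|S|$ that every function $F$ satisfies

$$\mathbf E\min_x\Big[F(x)+\sum_{i\in S}c_i(x_i)\Big]\le-\ln\mathbf E\,e^{-F(X_S)}.$$

The empty case is an equality. Otherwise fix $i\in S$ and put $d(z)=-\ln\mathbf E[e^{-F(X_S)}\mid X_i=z]$. Moving the expectation over the other prices inside the minimum over $x_i$ can only increase the left side. By induction, the result is at most $\mathbf E\min_z[d(z)+c_i(z)]$. This equals the right side by (9). ∎

*Proof of Lemma 7.* An element that is not a candidate after step $k$ is spanned by the first $k$ chosen elements in one of the matroids. So at most $\kappa k$ elements of $O$ are non-candidates at that point. A non-candidate never becomes a candidate again, and none remains at the end. Sort $O$ by the time at which its elements cease to be candidates, and cut the list into consecutive groups of $\kappa$. ∎

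### A.3. Appendix to Section 7

*Proof of Proposition 1.* Fix an integer $K\ge2$ and a small $\epsilon>0$. For $1\le j\le K$, put

$$a_j=\epsilon^{2^{K-j}},\qquad b_j=1-a_j\sum_{i<j}a_i,\qquad\Pi_j=a_1\cdots a_j,$$

with $\Pi_0=1$. Part $j$ of the matroid has two elements, of which one may be picked. The *low* element equals 1 with probability $a_j$ and 0 otherwise. The *high* element equals 0 with probability $b_j$ and $K$ otherwise. Part 0 has only a high element, with $b_0$ chosen below. Let $b=\prod_{j=0}^Kb_j$.

Consider a set that picks the low elements in the parts $j\in J$. For $j\in J$, let $G_j$ be the event that low element $j$ and an earlier picked low element do not both succeed. These events are decreasing, and $\Pr[G_j]\ge b_j$. By FKG, at most one picked low element succeeds with probability at least $\prod_{j\in J}b_j$. Hence every feasible set has $\Pr[f(X_S)\le1]\ge b$.

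The adaptive policy picks the element of part 0. It then picks low elements in order until one fails, and high elements in all later parts. For this policy, $\Pr[f(Z)<K]=b\,\xi$, where, as $\epsilon\to0$,

$$\xi=\sum_{j=1}^K\frac{\Pi_{j-1}(1-a_j)}{b_1\cdots b_j}=1-\Pi_K+O\Big(\sum_{j=2}^K\Pi_j\,a_{j-1}\Big).$$

We have $\Pi_ja_{j-1}/\Pi_K=\epsilon^{2^{K-j}+1}\to0$. So $\xi<1$ for small $\epsilon$, while $\xi\,b_1\cdots b_K\to1$. We may therefore choose $b_0\in(0,1)$ with $b\,\xi=\delta$. The adaptive policy then has $\mathrm{VaR}_\delta\ge K$. Since $b>\delta$, every feasible set has $\mathrm{VaR}_\delta\le1$. ∎
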